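\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}

\title{Sharp bounds for the barrier parameter of the discretized basic problem in the calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much a priori regularity is needed for a discretized convex variational problem to have a self-concordant barrier with a mesh-independent parameter. Let the Lagrangian be smooth and not quadratic in the velocity, let the mesh have $N$ cells, and let the velocity be known to be H\"older continuous with exponent $\alpha$. If this knowledge is used to add constraints or penalties, the best parameter has order $1+N^{1-2\alpha}$, $\alpha\neq 1/2$. If the functional may be changed freely outside the H\"older class, the best parameter has order $1+N^{1-3\alpha}$. As a consequence, a path-following method reaches accuracy $\varepsilon$ in $O(\ln(1/\varepsilon))$ iterations on every mesh.
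\end{abstract}

\section{Introduction}

Since the work of Nesterov and Nemirovskii \cite{NN}, the complexity of a path-following method has been estimated by $\sqrt{\nu}\ln(1/\varepsilon)$, where $\nu$ is the parameter of a self-concordant barrier. For a variational problem on a mesh with $N$ cells, the usual barriers have $\nu$ of order $N$ (see, e.g., \cite{L1}). Under additional hypotheses the multigrid method of \cite{L2} avoids the factor $\sqrt N$, by means of a hierarchy of meshes rather than a smaller parameter.

Oliveira and Smirnov \cite{OS} connected this subject with the regularity theory of minimizers \cite{ClV}. They found an explicit bound for the optimal velocity and imposed it as a constraint in every cell. These constraints account for the factor $\sqrt N$ in their estimate, although they do not change the solution. This suggests a question: can a priori regularity be used in a better way, and how much of it makes the parameter independent of $N$?

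In this paper we answer this question on the H\"older scale. When constraints or penalties are added, the critical exponent for the velocity is $1/2$. Among all convex reformulations it is $1/3$, and it is attained. In both cases we find the exact order of growth of the parameter below the critical exponent. We know of no earlier result of this kind.

The upper bound with exponent $1/2$ uses the compatibility technique of \cite[Ch.~5]{NN}. For the exponent $1/3$ we construct a multiscale barrier, in which the fine scales of the functional are switched on as the boundary is approached. Approximations were used to reduce barrier parameters in \cite{TN}, and a gradually refined quadratic smoothing appears in \cite{BCLL}. The exponent $1/3$ comes from a cubic remainder, as in the proof of energy conservation for Euler flows in \cite{CET}.

Our lower bounds rely on the replacement method of Lindeberg \cite{Li}. The closest earlier results are those of Bubeck, Cohen, Lee, and Li \cite{BCLL}, who bounded from below the barrier parameter of $\ell_p$-balls by a random walk argument. Koehler and Sohn \cite{KS} deduce a universality property from a barrier with a small parameter; we argue in the opposite direction. Obstructions to the uniform smoothing of functions on a Hilbert space go back to \cite{NS}.

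\section{Main results}

We begin with notation. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. The norm of $L_2([0,1],\R^n)$ is $\|\cdot\|$. The $k$-th derivative of $f$ in the direction $v$ is $D^kf[v^k]$. A convex body is a compact convex set with nonempty interior. The letters $c$ and $C$ denote positive constants which may change from line to line and never depend on $N$.

Let $\nu\geq1$. A \emph{$\nu$-barrier} for a convex body $Q$ is a function $F\in C^3({\rm int}\,Q)$ which has a positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies
\begin{equation}\label{sc}
|F'''|\leq 2(F'')^{3/2},\qquad (F')^2\leq\nu F''
\end{equation}
along every line.

\subsection{Optimal barrier parameter}

As in \cite{OS}, we deal with the problem
\begin{equation}\label{P}
\int_0^1L(t,x(t),\dot x(t))\,dt\rightarrow\inf,\qquad x(0)=0,\quad Ax(1)\leq b,
\end{equation}
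where $A$ is an $m\times n$ matrix and $b\in\R^m$. We use the following conditions.

\medskip
\noindent (C1) The function $L:[0,1]\times\R^n\times\R^n\to[0,\infty)$ and its derivatives in $(x,u)$ up to order six are continuous.

\noindent (C2) There is $\mu>0$ such that $L(t,x,u)-\frac{\mu}{2}|u|^2$ is convex in $(x,u)$ for all $t$.

\noindent (C3) The derivative $\nabla_u^3L$ is not identically zero.
\medskip

Put $\tau=1/N$ and $I_i=(i\tau,(i+1)\tau]$, $0\le i<N$. Let $V_N$ be the space of functions $u$ taking a constant value $u_i\in\R^n$ on each cell $I_i$. Set
$$
x_u(t)=\int_0^tu(s)\,ds,\qquad J(u)=\int_0^1L(t,x_u(t),u(t))\,dt .
$$
A priori information is described by the class
$$
\U_N^\alpha=\{u\in V_N\mid |u_i|\leq\ell,\ \ |u_i-u_j|\leq2\ell\,(|i-j|\tau)^\alpha\ \mbox{ for } i\neq j\},
$$
where $\ell>0$ and $0\leq\alpha\leq1$. The class used in \cite{OS} is $\U_N^0$.

For a convex body $Q\subset V_N\times\R\times\R^d$, with any number $d\geq0$ of auxiliary variables, put
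$$
P_Q(u)=\min\{\sigma\mid(u,\sigma,y)\in Q\mbox{ for some }y\},\qquad\min\emptyset=+\infty .
$$
We call $Q$ a \emph{model} if $P_Q=J$ on $\U_N^\alpha$. By convexity, a constrained minimizer of $J$ lying in the interior of $\U_N^\alpha$ can be found by minimizing $\sigma$ over any model under the same constraints. The end-point constraints add at most $m$ to the parameter, so we leave them out of the definition.

A model is \emph{inner} if $P_Q\geq J$ on $V_N$. This is the case if it is obtained from the epigraph of $J$ by adding constraints, as in \cite{OS}, or nonnegative penalties. Let $\nu_N(\alpha)$ be the infimum of those $\nu$ for which some model has a $\nu$-barrier. Define $\nu_N^{\rm in}(\alpha)$ in the same way with inner models.

In the next two theorems $\ell_0$ depends only on $L$, and $c$, $C$ depend only on $L$, $\ell$, $\alpha$. The upper bounds require neither (C3) nor the restriction $\ell\geq\ell_0$.

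\begin{theorem}\label{th1}
Assume (C1)--(C3). If $\ell\geq\ell_0$, $\alpha\in[0,1]$, and $\alpha\neq1/2$, then for all $N$
$$
c\,(1+N^{1-2\alpha})\leq\nu_N^{\rm in}(\alpha)\leq C\,(1+N^{1-2\alpha}).
$$
\end{theorem}

\begin{theorem}\label{th2}
Assume (C1)--(C3). If $\ell\geq\ell_0$ and $\alpha\in[0,1]$, then for all $N$
$$
c\,(1+N^{1-3\alpha})\leq\nu_N(\alpha)\leq C\,(1+N^{1-3\alpha}).
$$
In particular, the parameter can be bounded independently of the mesh if and only if $\alpha\geq1/3$.
\end{theorem}

Thus the order $N$ cannot be improved if only a Lipschitz constant of the solution is known. We shall also see that both parameters are bounded when (C3) fails, and that $\nu_N(1)\geq cN$ is possible for a Lagrangian of class $C^{1,1}$.

\subsection{Complexity bounds}

We use the same short-step path-following method as \cite{OS}. It starts near the minimizer of the barrier and makes one Newton step per iteration. The next condition supplies the regularity required by Theorem \ref{th2}.

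\medskip
\noindent (C4) There are $\xi,\delta>0$ such that $|\nabla_xL|\leq\xi L+\delta$. The function $\nabla_uL$ is H\"older continuous in $t$ with exponent $1/3$, uniformly for $(x,u)$ in bounded sets.
\medskip

Suppose that $Aa<b$ for some $a\in\R^n$. Let $\tilde u$ minimize $J$ over all $u\in V_N$ with $Ax_u(1)\leq b$.

\begin{theorem}\label{th3}
Assume (C1), (C2), and (C4). There is a constant $C$, depending only on $L$ and $|a|$, with the following property. For every $N$ there is a $(C+m)$-barrier with which the path-following method, given $\varepsilon\in(0,1)$, finds in at most
\begin{equation}\label{it}
C\sqrt{m+1}\,\ln\frac{m+2}{\varepsilon}
\end{equation}
iterations a pair $(\breve u,\breve\sigma)\in V_N\times\R$ such that
$$
Ax_{\breve u}(1)\leq b,\qquad 0\leq\breve\sigma-J(\tilde u)\leq\varepsilon,\qquad\|\breve u-\tilde u\|^2\leq\frac{4\varepsilon}{\mu}.
$$
If $\varepsilon\leq\mu/(4N^2)$, then also $J(\breve u)-J(\tilde u)\leq\varepsilon$.
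\end{theorem}

Let us compare this with \cite{OS}. The hypotheses made there imply that $L$ is locally Lipschitz in $t$. If (C1) holds as well, central differences with step $r\le1$ give, locally,
$$
|\nabla_uL(t,x,u)-\nabla_uL(t',x,u)|\leq C|t-t'|/r+Cr^2,
$$
so (C4) holds, even with exponent $2/3$. By \cite[Sec.~3.3]{OS}, the discretization error is at most $\varepsilon/2$ for some $N=O(1/\varepsilon)$. Apply Theorem \ref{th3} with accuracy $\min\{\varepsilon/2,\mu/(4N^2)\}$. We obtain an $\varepsilon$-solution of (\ref{P}) in $O(\ln(1/\varepsilon))$ iterations, in place of $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$. Condition (C4) also allows much rougher dependence on time, such as that of a Brownian path.

\section{Proofs of main results}

\subsection{Background notes}

The following facts can be found in \cite[Secs.~4.1 and 4.2]{N}. If two convex functions satisfy (\ref{sc}), so does their sum, and the parameters add up. If $q$ is a convex polynomial of degree at most two, then $-\ln(-q)$ satisfies (\ref{sc}) with $\nu=1$ on $\{q<0\}$. The restriction of a $\nu$-barrier to an affine subspace meeting ${\rm int}\,Q$ is a $\nu$-barrier.

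\begin{proposition}[{\cite[Theorems 4.1.5, 4.2.4, 4.2.9]{N}}]\label{pr1}
Let $F$ be a $\nu$-barrier for $Q$.
\begin{enumerate}
\item If $\omega\in{\rm int}\,Q$ and $\omega'\in Q$, then $\langle\nabla F(\omega),\omega'-\omega\rangle\leq\nu$.
\item If a linear function has oscillation $V$ on $Q$, the path-following method minimizes it over $Q$ with accuracy $\varepsilon$ in $O(\sqrt\nu\ln(2+\nu V/\varepsilon))$ iterations.
\end{enumerate}
\end{proposition}

We also need nested partitions of $(0,1]$. Put $p=\lfloor\log_2N\rfloor+1$. For $0\leq j<p$ let $\Pi_j$ be the partition with nodes $\tau\lfloor iN2^{-j}\rfloor$, $0\leq i\leq2^j$. For $j\geq p$ let $\Pi_j$ be the mesh itself. Then $\Pi_j$ has at most $2^j$ intervals, and
$$
2^{-j-1}\leq|I|\leq2^{1-j},\qquad I\in\Pi_j,\quad j\leq p .
$$
Let $E_j$ be the operator of averaging over the intervals of $\Pi_j$. Set
$$
|v|_I=\Big(\frac1{|I|}\int_I|v|^2dt\Big)^{1/2},\qquad h_j=4\ell\,2^{-\alpha j}.
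$$
The oscillation of $u\in\U_N^\alpha$ on an interval of $\Pi_j$ is at most $h_j$. Hence
\begin{equation}\label{osc}
|u-E_ju|\leq h_j,\qquad|E_{j+1}u-E_ju|\leq h_j,\qquad u\in\U_N^\alpha .
\end{equation}
Finally, (C2) gives $D^2J(u)[v^2]\geq\mu\|v\|^2$. By (C1), for $u$ in a bounded subset of $L_\infty$,
\begin{equation}\label{DJ}
|D^kJ(u)[v_1,\dots,v_k]|\leq C\int_0^1\prod_{i=1}^k\big(|v_i(t)|+\|v_i\|_{L_1}\big)\,dt,\qquad k\leq4 .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

{\it Upper bound}. Take $j_1=0$ if $\alpha>1/2$, and $j_1=\lceil(1-2\alpha)p\rceil$ if $\alpha<1/2$. Put $\gamma_j=2^{(j-j_1)/2-\alpha j}$. In both cases
$$
\bar\gamma=1+\sum_{j=j_1}^{p-1}\gamma_j\leq C,\qquad 2^{j_1}\leq C(1+N^{1-2\alpha}).
$$
For $I\in\Pi_{j_1}$ consider the quadratic form
$$
q_I(u)=|E_{j_1}u|_I^2+\sum_{j=j_1}^{p-1}\frac1{\gamma_j}\sum_{I'\in\Pi_{j+1},\,I'\subset I}|E_{j+1}u-E_ju|_{I'}^2 .
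$$
By the Cauchy--Schwarz inequality, $\sup_I|v|^2\leq\bar\gamma\,q_I(v)$ for all $v\in V_N$. The inner sum has at most $8\cdot2^{j-j_1}$ terms, so (\ref{osc}) gives $q_I\leq128\ell^2\bar\gamma$ on $\U_N^\alpha$. Put $\bar q=129\ell^2\bar\gamma$ and
$$
\D=\{u\in V_N\mid q_I(u)\leq\bar q,\ I\in\Pi_{j_1}\},\qquad F_\D=-\sum_{I\in\Pi_{j_1}}\ln(\bar q-q_I).
$$
The set $\D$ contains $\U_N^\alpha$ and is bounded in $L_\infty$ uniformly in $N$. Moreover, $D^2F_\D[v^2]\geq2\sum_Iq_I(v)/\bar q\geq c\|v\|_{L_\infty}^2$. Therefore, in any direction $v$,
\begin{equation}\label{comp}
|J'''|\leq C\|v\|^2\|v\|_{L_\infty}\leq CJ''\sqrt{F_\D''}.
\end{equation}
Take $\bar\sigma>\max_\D J$. On the interior of the inner model $\{(u,\sigma)\mid u\in\D,\ J(u)\leq\sigma\leq\bar\sigma\}$ put $s=\sigma-J(u)$ and $f=-\ln s+F_\D$. Along a line,
$$
f''=\frac{s'^2}{s^2}+\frac{J''}{s}+F_\D'',\qquad
f'''=\frac{J'''}{s}-\frac{3s'J''}{s^2}-\frac{2s'^3}{s^3}+F_\D''' .
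$$
By (\ref{comp}) we have $|f'''|\leq C(f'')^{3/2}$. Also $(f')^2\leq(1+2^{j_1})f''$. Hence, for a suitable constant $C_1$, the function $C_1f-\ln(\bar\sigma-\sigma)$ is a barrier with parameter at most $C2^{j_1}$.

\medskip
{\it Remark}. If (C3) fails, then $L$ is a quadratic polynomial in $u$. In this case $|D^3J[v^3]|\leq C\|v\|^3$ on the ball $\|u\|\leq\ell+1$. Taking this ball for $\D$, we again have $|J'''|\le CJ''\sqrt{F_\D''}$, and so $\nu_N^{\rm in}(\alpha)\leq C$ for every $\alpha$.

\medskip
The next two lemmas serve for the lower bounds in both theorems. For a convex function $P$ on $\R^k$ and $K>0$, consider the Moreau envelope
$$
P^K(z)=\min_w\Big(P(w)+\frac K2|w-z|^2\Big).
$$

\begin{lemma}\label{lem1}
Let a convex body $Q\subset\R^k\times\R\times\R^d$ have a $\nu$-barrier, and let $P=P_Q$. Let $X$ and $Y$ be bounded random vectors in $\R^k$, each with independent coordinates, such that $\E X_i=\E Y_i$ and $\E X_i^2=\E Y_i^2$ for all $i$. Then
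$$
|\E P^K(X)-\E P^K(Y)|\leq3K\nu^{1/3}\Gamma^{2/3},\qquad\Gamma=\sum_{i=1}^k\E\big(|X_i|^3+|Y_i|^3\big).
$$
\end{lemma}

{\it Proof}. Let $F$ be the barrier. For $\omega=(w,\sigma,y)$ and $\lambda>0$ put
$$
\phi_z(\omega)=\sigma+\frac K2|w-z|^2,\qquad G_\lambda(z)=\min_{\omega\in{\rm int}\,Q}\big(F(\omega)+\lambda\phi_z(\omega)\big).
$$
The minimizer $\omega=\omega(\lambda,z)$ is unique, and it is of class $C^2$ by the implicit function theorem. Since $\nabla F(\omega)=-\lambda\nabla\phi_z(\omega)$ and $\phi_z$ is convex, Proposition \ref{pr1} gives $\lambda(\phi_z(\omega)-\phi_z(\omega'))\leq\nu$ for all $\omega'\in Q$. But $\min_Q\phi_z=P^K(z)$ and $\partial_\lambda G_\lambda(z)=\phi_z(\omega)$. Thus $0\leq\partial_\lambda G_\lambda-P^K\leq\nu/\lambda$. Integrating, we find that $g=(G_{2\lambda}-G_\lambda)/\lambda$ satisfies
\begin{equation}\label{app}
0\leq g-P^K\leq\nu/\lambda .
\end{equation}

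Since $\nabla G_\lambda=\lambda K(z-w)$, the function $G_\lambda$ is of class $C^3$. Let $z$ move along a line with unit velocity $\zeta$. Then
$$
G_\lambda''=\min_{\theta=(w',\sigma',y')}\big(D^2F(\omega)[\theta^2]+\lambda K|w'-\zeta|^2\big)\leq\lambda K,
$$
and the minimum is attained at the velocity $\dot\omega$ of the point $\omega$. Differentiating this minimum, we get $G_\lambda'''=D^3F(\omega)[\dot\omega^3]$. Since $D^2F(\omega)[\dot\omega^2]\leq\lambda K$, it follows from (\ref{sc}) that $|G_\lambda'''|\leq2(\lambda K)^{3/2}$. Hence $|\partial_i^3g|\leq8K^{3/2}\lambda^{1/2}$ on $\R^k$.

We may assume that $X$ and $Y$ are independent and that $\Gamma>0$. Replace the coordinates of $X$ by those of $Y$ one at a time, and expand $g$ to the second order in the coordinate being replaced. The expectations of the Taylor polynomials cancel. Together with (\ref{app}), this gives
$$
|\E P^K(X)-\E P^K(Y)|\leq\frac\nu\lambda+\frac43K^{3/2}\lambda^{1/2}\Gamma .
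$$
It remains to take $\lambda=K^{-1}(\nu/\Gamma)^{2/3}$. \qed

\medskip
By (C3) there are a polynomial curve $x^0$ with $x^0(0)=0$, a unit vector $e$, and a nondegenerate interval $[t_1,t_2]\subset[0,1]$ on which $\nabla_u^3L(t,x^0,\dot x^0)[e^3]\geq c$. Set
$$
\ell_0=1+\max_{[0,1]}(|\dot x^0|+|\ddot x^0|),\qquad u^0=E_p\dot x^0 .
$$
If $\ell\geq\ell_0$, then $u^0+v\in\U_N^\alpha$ for all $v\in V_N$ with $\|v\|_{L_\infty}\leq N^{-\alpha}$.

Since $\nu\geq1$, it suffices to prove the lower bounds for large $N$. There are then $N'\geq cN$ cells inside $[t_1,t_2]$. For $z\in\R^{N'}$ let $v_z$ equal $z_ie$ on the $i$-th of these cells and zero elsewhere. Write
$$
\Phi(z)=N\big(J(u^0+v_z)-J(u^0)-DJ(u^0)[v_z]\big)=\Phi_2(z)+W(z),
$$
where $\Phi_2(z)=\frac12D^2\Phi(0)[z^2]$. Both $\Phi$ and $\Phi_2$ are convex.

\begin{lemma}\label{lem2}
If $|z|_\infty\leq1$, then
\begin{equation}\label{gr}
|\partial_i\Phi(z)|+|\partial_i\Phi_2(z)|\leq C|z|_\infty,\qquad|\partial_iW(z)|\leq C|z|_\infty^2,\qquad|\nabla\Phi(z)|\leq C|z| .
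\end{equation}
There is $\beta\geq cN$ such that
\begin{equation}\label{mom}
|\E W(Z)-\beta\,\E Z_1^3|\leq CNr^2\,\E Z_1^2
\end{equation}
whenever the coordinates of $Z$ are independent, identically distributed, of mean zero, and bounded in absolute value by $r\leq1$.
\end{lemma}

{\it Proof}. We have $N\|v_z\|^2=|z|^2$ and $N\|v_z\|_{L_1}=\sum|z_i|$. Hence (\ref{DJ}) and Taylor's formula give (\ref{gr}), as well as
$$
\big|W(z)-\tfrac16D^3\Phi(0)[z^3]\big|\leq C|z|_\infty^2|z|^2 .
$$
The mixed third moments of $Z$ vanish, so (\ref{mom}) holds with $\beta=\frac16\sum_i\partial_i^3\Phi(0)$. If $z$ is a coordinate unit vector, then $|x_{v_z}|\leq\tau$. Therefore $\partial_i^3\Phi(0)$ differs by $O(\tau)$ from the mean value of $\nabla_u^3L(t,x^0,\dot x^0)[e^3]$ over the corresponding cell. Thus $\beta\geq cN$. \qed

\medskip
For $r,\rho\in(0,1]$ let $X^{r,\rho}$ have independent coordinates equal to $r$, $-r/2$, and $0$ with probabilities $\rho/3$, $2\rho/3$, and $1-\rho$. Their first three moments are $0$, $\rho r^2/2$, and $\rho r^3/4$. By (\ref{mom}) there is $r_0\in(0,1]$, independent of $N$, such that
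\begin{equation}\label{skew}
\E W(X^{r,\rho})\geq cN\rho r^3,\qquad\E W(-X^{r,\rho})\leq0,\qquad r\leq r_0 .
\end{equation}

Suppose that a model has a $\nu$-barrier. The point $u^0$ is interior to its projection on $V_N$, so the affine subspace defined by $u=u^0+v_z$ meets the interior of the model. Restrict the barrier to this subspace and take $N(\sigma-J(u^0)-DJ(u^0)[v_z])$ as the new variable $\sigma$. We obtain a body $Q\subset\R^{N'}\times\R\times\R^d$ with a $\nu$-barrier, for which $P=P_Q$ satisfies
\begin{equation}\label{cube}
P(z)=\Phi(z),\qquad|z|_\infty\leq N^{-\alpha}.
\end{equation}
If the model is inner, then in addition $P\geq\Phi$ everywhere.

\medskip
{\it End of the proof of Theorem \ref{th1}}. Let the model be inner. We compare rare large perturbations with small perturbations in every cell. Put $h=\eta N^{-\alpha}$, where $0<\eta\leq r_0/2$. Let $X=X^{r_0,\rho}$ with $\rho=2h^2/r_0^2$, and let $Y$ have independent coordinates equal to $\pm h$ with equal probabilities. The first two moments of $X$ and $Y$ coincide. In particular, $\E\Phi_2(X)=\E\Phi_2(Y)$.

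By (\ref{cube}), $P^K(Y)\leq\Phi(Y)$. By the convexity of $\Phi$ and (\ref{gr}),
$$
P^K(X)\geq\Phi^K(X)\geq\Phi(X)-\frac{|\nabla\Phi(X)|^2}{2K}\geq\Phi(X)-\frac CK|X|^2 .
$$
Using (\ref{skew}) for $X$ and (\ref{mom}) for $Y$, we get
$$
\E P^K(X)-\E P^K(Y)\geq\big(c-C/K-C\eta^2\big)Nh^2 .
$$
Fix $K$ large and $\eta$ small, so that the bracket is positive. Since $\Gamma\leq2Nh^2$, Lemma \ref{lem1} gives $\nu\geq cNh^2\geq cN^{1-2\alpha}$. \qed

\subsection{Proof of Theorem \ref{th2}}

{\it Lower bound}. Now only (\ref{cube}) is available. Put $h=r_0N^{-\alpha}/2$ and let $|z|_\infty\leq h$. Let $w$ minimize $\Phi(w)+\frac K2|w-z|^2$ over the cube $|w|_\infty\leq2h$. By (\ref{gr}) we have $|w-z|_\infty\leq Ch/K$, since otherwise moving some $w_i$ towards $z_i$ would decrease the value. For large $K$ the point $w$ is therefore interior to the cube. By (\ref{cube}) and convexity, it realizes the minimum in the definition of $P^K(z)$.

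In the same way, $\Phi_2^K(z)$ is realized at a point $w^*$ with $|w^*-z|_\infty\leq Ch/K$. Comparing the two minima, we obtain $W(w)\leq P^K(z)-\Phi_2^K(z)\leq W(w^*)$. By (\ref{gr}),
\begin{equation}\label{env}
|P^K(z)-\Phi_2^K(z)-W(z)|\leq CNh^3/K .
\end{equation}
Take $X=X^{h,1}$ and $Y=-X$. The function $\Phi_2^K$ is even, so (\ref{skew}) and (\ref{env}) give
$$
\E P^K(X)-\E P^K(Y)\geq(c-C/K)Nh^3 .
$$
Fix $K$ large. Since $\Gamma\leq2Nh^3$, Lemma \ref{lem1} gives $\nu\geq cNh^3\geq cN^{1-3\alpha}$.

\medskip
{\it Remark}. Let $n=1$, $\ell\geq1$, and $L=1+x^2+u^2+\max\{u,0\}^2$. Repeat the argument on all cells with $u^0=0$, $h=1/(2N)$, $W(z)=\sum\max\{z_i,0\}^2$, and $\Phi_2=\Phi-W$. The right-hand side of (\ref{env}) becomes $CNh^2/K$, while $\E W(X)-\E W(-X)=Nh^2/6$. Lemma \ref{lem1} gives $\nu_N(1)\geq cN$. Thus the upper bounds need more than $C^{1,1}$ smoothness of $L$.

\medskip
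{\it Upper bound}. The case $\alpha=0$ is contained in Theorem \ref{th1}, so let $\alpha>0$. We first construct a convex extension of $J$ from $\U_N^\alpha$, and then a barrier for its epigraph.

Multiplying $L$ by a smooth cutoff, we get a compactly supported function $\bar L$ equal to $L$ for $|x|,|u|\leq\ell+3$. Its derivatives in $(x,u)$ up to order six are bounded. Define on $V_N$ the functionals
$$
T_j(u)=\int_0^1\sum_{i=0}^2\frac1{i!}\nabla_u^i\bar L(t,x_u,E_ju)\big[(u-E_ju)^i\big]\,dt .
$$
For $j\geq p$ we have $T_j=J$ on $\U_N^\alpha$. Put $E_{j,\lambda}=(1-\lambda)E_j+\lambda E_{j+1}$. Differentiating the Taylor polynomial with respect to its centre, we find
$$
T_{j+1}-T_j=\sum_{I\in\Pi_j}|I|\,r_{j,I},
$$
where
$$
r_{j,I}(u)=\frac1{2|I|}\int_0^1\!\!\int_I\nabla_u^3\bar L(t,x_u,E_{j,\lambda}u)\big[E_{j+1}u-E_ju,\ u-E_{j,\lambda}u,\ u-E_{j,\lambda}u\big]\,dt\,d\lambda .
$$
Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
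$$
R_j(u)=\sum_{I\in\Pi_j}|I|\,\chi\big(h_j^{-2}|u-E_ju|_I^2\big)\,r_{j,I}(u).
$$
By (\ref{osc}), $R_j=T_{j+1}-T_j$ on $\U_N^\alpha$.

\begin{lemma}\label{lem3}
Let $j<p$ and $h_j\leq1/2$. There is $C$, independent of $j$, such that for all $u,v\in V_N$
$$
|D^kR_j(u)[v^k]|\leq Ch_j^{3-k}\|v\|^k\quad(k=0,1,2),\qquad|D^3R_j(u)[v^3]|\leq C2^{j/2}\|v\|^3 .
$$
\end{lemma}

{\it Proof}. For $I\in\Pi_j$ write $o_I(v)=|v-E_jv|_I$ and $[v]_I=|v|_I+\|v\|$. Note that $o_I(v)\leq|v|_I$. Every interval of $\Pi_{j+1}$ has length at least $|I|/8$. Hence, pointwise on $I$,
$$
|E_{j+1}v-E_jv|\leq\sqrt8\,o_I(v),\qquad|x_v|+|E_{j,\lambda}v|\leq\sqrt8\,[v]_I .
$$
Moreover, $|v-E_{j,\lambda}v|_I\leq o_I(v)$.

Differentiate $r_{j,I}$ by the Leibniz rule. In each term we estimate the first of the three linear factors in the maximum norm, and the other two by the Cauchy--Schwarz inequality. A term of $D^kr_{j,I}(u)[v^k]$, $k\leq3$, in which $i\leq k$ derivatives fall on the linear factors is then bounded by $Co_I(u)^{3-i}[v]_I^k$.

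On the support of the cutoff we have $o_I(u)\leq\sqrt2\,h_j\leq1$. There $|D^kr_{j,I}(u)[v^k]|\leq Ch_j^{3-k}[v]_I^k$, and the $k$-th derivative of the cutoff is bounded by $Ch_j^{-k}[v]_I^k$. Consequently
$$
|D^kR_j(u)[v^k]|\leq Ch_j^{3-k}\sum_{I\in\Pi_j}|I|\,[v]_I^k,\qquad k\leq3 .
$$
It remains to observe that $\sum_I|I|\,[v]_I^2\leq4\|v\|^2$ and $\max_I[v]_I\leq C2^{j/2}\|v\|$. \qed

\medskip
For an index $j_0$ with $h_{j_0}\leq1/2$, we now put
$$
\D=\big\{u\in V_N\ \big|\ |E_{j_0}u|_I\leq\ell+1,\ \ |u-E_{j_0}u|_I\leq2h_{j_0},\ \ I\in\Pi_{j_0}\big\}.
$$
This convex body contains $\U_N^\alpha$ in its interior. It is given by at most $2^{j_0+1}$ convex quadratic inequalities. Let $F_\D$ be the corresponding logarithmic barrier.

\begin{lemma}\label{lem4}
There is $C$, independent of $j_0$, such that for $u\in\D$ and $v\in V_N$
$$
|D^kT_{j_0}(u)[v^k]|\leq C2^{j_0/2}\|v\|^k\quad(0\leq k\leq3),\qquad D^2T_{j_0}(u)[v^2]\geq(\mu-Ch_{j_0})\|v\|^2 .
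$$
\end{lemma}

{\it Proof}. Write $E=E_{j_0}$. The integrand of $T_{j_0}$ has degree two in $u-Eu$, and $|u-Eu|_I\leq1$. As in Lemma \ref{lem3}, the mean value over $I\in\Pi_{j_0}$ of its $k$-th derivative is bounded by $C[v]_I^k$. This gives the first inequality.

In the second derivative, the terms that contain no factor $u-Eu$ add up to
$$
\int_0^1\nabla_{(x,u)}^2\bar L(t,x_u,Eu)\big[\big(x_v,\ Ev+(v-Ev)\big)^2\big]\,dt .
$$
On $\D$ we have $|Eu|\leq\ell+1$ and $|x_u|\leq\ell+2$, so $\bar L$ may be replaced here by $L$. By (C2) the integral is at least $\mu\|v\|^2$. Each remaining term is bounded by $C\sum_I|I|\,|u-Eu|_I[v]_I^2\leq Ch_{j_0}\|v\|^2$. \qed

\medskip
The series $\sum h_j$ converges. By Lemmas \ref{lem3} and \ref{lem4}, we can therefore fix $j_0$, independent of $N$, so that on $\D$
\begin{equation}\label{cvx}
\frac\mu2\|v\|^2\leq D^2\Big(T_{j_0}+\sum_{j_0\leq j<p}\theta_jR_j\Big)[v^2]\leq C\|v\|^2
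\end{equation}
for all constants $\theta_j\in[0,1]$. Put
\begin{equation}\label{ext}
\hat J=T_{j_0}+\sum_{j_0\leq j<p}R_j .
\end{equation}
This function is convex on $\D$, satisfies $|\hat J|\leq C$ there, and equals $J$ on $\U_N^\alpha$. Hence, with $\bar\sigma=1+\max_\D\hat J$, the body
$$
Q=\{(u,\sigma)\mid u\in\D,\ \hat J(u)\leq\sigma\leq\bar\sigma\}
$$
is a model.

\medskip
{\it End of the proof of Theorem \ref{th2}}. The barrier will take $R_j$ into account only when $\sigma-\hat J(u)$ is at most of order $h_j^3$. For a constant $M\geq1$ to be chosen, and for $u\in\D$, $s\geq0$, put
$$
\Psi(u,s)=s+T_{j_0}(u)+\sum_{j_0\leq j<p}\chi\Big(\frac s{Mh_j^3}\Big)R_j(u).
$$
Only indices with $Mh_j^3\leq s\leq2Mh_j^3$ contribute to the derivatives of $\Psi-s$ in $s$. There are at most $1+1/(3\alpha)$ of them. For such $j$ and $k\leq2$ we have $h_j^{3-k}\leq(h_j^3)^{1-k/2}\leq(s/M)^{1-k/2}$. By Lemma \ref{lem3},
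\begin{equation}\label{mix}
|\partial_s^iD_u^k(\Psi-s)[v^k]|\leq CM^{k/2-1}s^{1-i-k/2}\|v\|^k,\qquad i\geq1,\quad i+k\leq3,
\end{equation}
with $C$ independent of $M$. In particular, $1/2\leq\Psi_s\leq3/2$ for large $M$. Since $\Psi(u,0)=\hat J(u)$, the equation
\begin{equation}\label{imp}
\Psi(u,s)=\sigma
\end{equation}
defines a positive $C^3$ function $s=s(u,\sigma)$ on ${\rm int}\,Q$, and
\begin{equation}\label{slack}
\tfrac23(\sigma-\hat J(u))\leq s\leq2(\sigma-\hat J(u))\leq C .
\end{equation}

Put $f=-\ln s$. Let $(u,\sigma)$ move along a line, let $v$ be the velocity of $u$, and set
$$
q=\Big(\frac{s'^2}{s^2}+\frac{\|v\|^2}{s}\Big)^{1/2}.
$$
Differentiating (\ref{imp}) two and three times, we obtain
\begin{align}
-\Psi_s\,s''&=D^2\Psi[(v,s')^2],\label{d2}\\
-\Psi_s\,s'''&=D^3\Psi[(v,s')^3]+3s''\big(D_u\Psi_s[v]+\Psi_{ss}s'\big).\label{d3}
\end{align}
By (\ref{mix}), the right-hand side of (\ref{d2}) differs from $D_u^2\Psi[v^2]$ by at most $CM^{-1/2}sq^2$. Together with (\ref{cvx}), this gives $|s''|\leq Csq^2$ and
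$$
f''=\frac{s'^2}{s^2}-\frac{s''}{s}\geq\frac{s'^2}{s^2}+\frac\mu3\,\frac{\|v\|^2}{s}-CM^{-1/2}q^2 .
$$
Fix $M$, independent of $N$, so that $f''\geq cq^2$.

Put $\Theta=1+N^{1-3\alpha}$. If the $j$-th term of $\Psi(\cdot,s)$ is not zero, then $s\leq2Mh_j^3$, and hence
$$
2^js\leq C2^{(1-3\alpha)j}\leq C\Theta .
$$
Summing the geometric progression $2^{j/2}$ over these $j$, and using Lemmas \ref{lem3}, \ref{lem4} and (\ref{slack}), we get
$$
|D_u^3\Psi[v^3]|\leq C\sqrt{\Theta/s}\,\|v\|^3\leq C\sqrt\Theta\,sq^3 .
$$
By (\ref{mix}), all the other terms on the right of (\ref{d3}) are bounded by $Csq^3$. Thus
$$
|f'''|=\Big|-\frac{s'''}{s}+\frac{3s's''}{s^2}-\frac{2s'^3}{s^3}\Big|\leq C\sqrt\Theta\,(f'')^{3/2},\qquad(f')^2\leq q^2\leq Cf'' .
$$
For a suitable constant $C_2$, the function $C_2\Theta f$ therefore satisfies (\ref{sc}) with $\nu\leq C\Theta$. Consider
\begin{equation}\label{bar}
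F(u,\sigma)=-C_2\Theta\ln s(u,\sigma)-\ln(\bar\sigma-\sigma)+F_\D(u).
\end{equation}
The last two terms make its Hessian positive definite. By (\ref{slack}) it tends to $+\infty$ at the boundary of $Q$. So $F$ is a barrier with parameter at most $C\Theta+1+2^{j_0+1}\leq C\Theta$. \qed

\subsection{Proof of Theorem \ref{th3}}

We first show that the discrete minimizers are regular uniformly in $N$. The argument is a discrete form of the classical Tonelli--Morrey one (cf.\ \cite{ClV}).

\begin{lemma}\label{lem5}
There is $C$, depending only on $L$ and $|a|$, such that $|\tilde u_i|\leq C$ and $|\tilde u_i-\tilde u_j|\leq C(|i-j|\tau)^{1/3}$ for all $i,j$.
\end{lemma}

{\it Proof}. From (C2) and $L(t,x/2,u/2)\geq0$ we get $L(t,x,u)\geq\frac\mu4|u|^2-L(t,0,0)$. In particular, $\tilde u$ exists. The constant function $a$ is admissible, so $J(\tilde u)\leq C$. Hence $\|\tilde u\|\leq C$ and $|x_{\tilde u}|\leq C$. Put
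$$
g_i(w)=N\int_{I_i}\nabla_uL(t,x_{\tilde u}(t),w)\,dt,\qquad\pi_i=g_i(\tilde u_i).
$$
By (C2), $|g_i(w)-g_i(w')|\geq\mu|w-w'|$.

Let $i<j$ and $|e|=1$. Consider the variation $v$ equal to $Ne$ on $I_i$, to $-Ne$ on $I_j$, and to zero elsewhere. Since $x_v(1)=0$, we have $DJ(\tilde u)[v]=0$. Since $|x_v|\le1$ and $e$ is arbitrary,
\begin{equation}\label{EL}
|\pi_i-\pi_j|\leq\int_{i\tau}^{(j+1)\tau}|\nabla_xL(t,x_{\tilde u},\tilde u)|\,dt .
\end{equation}
By (C4) the right-hand side is at most $\xi J(\tilde u)+\delta$. For at least one index we have $|\tilde u_i|\leq\|\tilde u\|$, and then $|\pi_i|\leq C$. Hence all $\pi_j$ are bounded, and $\mu|\tilde u_j|\leq|\pi_j-g_j(0)|\leq C$.

Now (\ref{EL}) gives $|\pi_i-\pi_j|\leq C|i-j|\tau$. The function $x_{\tilde u}$ is Lipschitz with constant $C$, so (C1) and (C4) yield
$$
\mu|\tilde u_i-\tilde u_j|\leq|\pi_i-\pi_j|+|g_j(\tilde u_j)-g_i(\tilde u_j)|\leq C(|i-j|\tau)^{1/3}.\qquad\qed
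$$

\medskip
{\it End of the proof of Theorem \ref{th3}}. Take $\alpha=1/3$ and $\ell=1+\max\{C,|a|\}$, with $C$ from Lemma \ref{lem5}. If $v\in V_N$ and $\|v\|\leq1/N$, then $\|v\|_{L_\infty}\leq N^{-1/2}\leq\tau^{1/3}$, and so $\tilde u+v\in\U_N^{1/3}$. Thus the function (\ref{ext}) satisfies
\begin{equation}\label{loc}
\hat J(u)=J(u),\qquad\|u-\tilde u\|\leq1/N .
\end{equation}
By convexity, $\tilde u$ minimizes $\hat J$ over the admissible points of $\D$.

Add to (\ref{bar}) the terms $-\ln(b-Ax_u(1))_i$, $1\leq i\leq m$. The constant function $a$ is interior to $\D$ and satisfies the end-point constraints strictly. Since $\Theta=2$, we obtain a $(C+m)$-barrier for the convex body $\{(u,\sigma)\in Q\mid Ax_u(1)\leq b\}$. The oscillation of $\sigma$ on this body is at most $C$. By Proposition \ref{pr1}, within (\ref{it}) iterations the method finds a point $(\breve u,\breve\sigma)$ of it with
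$$
J(\tilde u)\leq\hat J(\breve u)\leq\breve\sigma\leq J(\tilde u)+\varepsilon .
$$
From (\ref{cvx}) and the optimality of $\tilde u$ we get $\frac\mu4\|\breve u-\tilde u\|^2\leq\hat J(\breve u)-\hat J(\tilde u)\leq\varepsilon$. If $\varepsilon\leq\mu/(4N^2)$, then $J(\breve u)=\hat J(\breve u)$ by (\ref{loc}), which gives the last assertion. \qed

\section{Conclusion}

We have found how the best barrier parameter of a discretized convex variational problem depends on the regularity known in advance. For a Lagrangian that is not quadratic in the velocity, a Lipschitz bound for the solution leaves the parameter of order $N$. A H\"older bound for the velocity with exponent $1/3$ makes it bounded, and no smaller exponent does. For exponents in $[1/3,1/2)$ this cannot be achieved by constraints and penalties: the functional has to be lowered somewhere outside the a priori class.

The lower bounds concern the barrier parameter, and hence the standard complexity estimate. They are not lower bounds on the running time of arbitrary algorithms. For inner models with $\alpha=1/2$, the choice $j_1=\min\{p,\lceil2\log_2p\rceil\}$ in the proof of Theorem \ref{th1} gives $\nu_N^{\rm in}(1/2)\leq C\ln^2(N+1)$. We have not determined the exact order in this case.

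\end{document}
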